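\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\e}{{\bf e}}
\newcommand{\one}{{\bf 1}}
\newcommand{\kg}{\kappa_1^{GSF}}

\begin{document}
\begin{center}
{\Large\bf Two-Sided Bounds on the GSF Condition Number\\ of a Toeplitz Matrix}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The GSF condition number $\kg$ of a Toeplitz matrix was introduced in [T. Feng, G. Wu, and Y. Wei. {\it Inexact shift-and-invert Arnoldi for Toeplitz matrix exponential}, arXiv:1503.04886]. It is computed from the first and last columns of the inverse, and experiments suggested that it is close to the classical condition number $\kappa_1$. We ask when this is true, and obtain three results. First, we prove a two-sided inequality which holds whenever the Gohberg-Semencul formula (GSF) applies, and which is attained in every order $n\geq2$. Call a Toeplitz matrix \emph{dominant} if its diagonal entry is nonzero and has modulus at least the sum of the moduli of the other entries in the first row and first column together. For dominant matrices the inequality gives $\kappa_1\leq\kg\leq3\kappa_1$. For dominant M-matrices it gives $\kappa_1\leq\kg\leq2\kappa_1$, and both constants are optimal. Without dominance, $\kg/\kappa_1$ can approach $n$, even for symmetric positive definite M-matrices. Second, for dominant M-matrices the two columns give an estimate of every $p$-norm of the inverse within a factor $4$, and within a factor $3$ in the symmetric case. Third, in the same classes and norms, the GSF magnifies the combined relative error of its data by at most these constants, whatever the size and the conditioning of the matrix.\\
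{\bf Keywords:} Toeplitz matrix, Gohberg-Semencul formula, GSF condition number, Condition estimation, M-matrix, Random walk.
\end{abstract}

\section{Introduction}

Discretizations of translation invariant diffusion and jump operators lead to Toeplitz matrices with a positive diagonal and nonpositive off-diagonal entries. Examples arise in fractional diffusion, in option pricing, and in exit problems for random walks. Implicit time stepping and the shift-and-invert Arnoldi method \cite{LP} apply the inverse of one such $n\times n$ matrix $T$ many times. It then pays to solve
\begin{equation}\label{sys}
T\x=\e_1,\qquad T\y=\e_n
\end{equation}
once, and to represent $T^{-1}$ by the Gohberg-Semencul formula (GSF) \cite{GS}.

Feng, Wu and Wei \cite{FWW} studied the effect of solving (\ref{sys}) inexactly. With $\xi_0$ the first entry of $\x$, their bounds are governed by
\begin{equation}\label{def}
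\Theta=\frac{\|\x\|_1\|\y\|_1}{|\xi_0|}\qquad\mbox{and}\qquad \kg(T)=\|T\|_1\,\Theta .
\end{equation}
They called $\kg(T)$ the GSF condition number and proposed it as an estimate of $\kappa_1(T)=\|T\|_1\|T^{-1}\|_1$. Their evidence was experimental: the quotients of the two numbers in \cite[Table 4]{FWW} lie between $1.1$ and $2.9$. Such agreement needs an explanation. The GSF is a difference of two matrix products, and $\Theta$ takes no account of cancellation between or within them. We therefore ask for which Toeplitz matrices $\kg(T)$ is within an absolute factor of $\kappa_1(T)$, and what that factor is.

One direction is known. The bound $\|T^{-1}\|_p\leq2\Theta$ for $p=1,2,\infty$ is recorded by Pan and Qian \cite[Theorem 5.1]{PQ}. The corresponding factor $2$ in the perturbation bound of \cite{FWW} was removed in \cite{WGZ} by means of circulant and skew-circulant factors. For positive definite matrices, Cybenko \cite{Cy} bounded $\|T^{-1}\|_1$ in terms of reflection coefficients. We know of no earlier upper bound for $\Theta/\|T^{-1}\|_1$ that is free of both $n$ and the conditioning. Accordingly, the forward stability results of \cite{GH,WNCL} concern well-conditioned matrices, and the relative error bounds of \cite{FWW} grow with $n$ even for the second difference matrix. There is also related work in probability. For the generator of a random walk, the row sums of $T^{-1}$ are mean exit times from an interval. Pruitt \cite{Pr} found the order of magnitude of such times, and Grzywny \cite{Gr} compared them with products of two renewal functions for a class of L\'evy processes. These two-sided estimates have unspecified constants and depend on positivity.

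In this paper we prove that, whenever the GSF applies,
$$
\max\{U_n,U_{n-1}\}\ \leq\ \Theta\ \leq\ U_n+U_{n-1}+\delta\,U_nU_{n-1}.
$$
Here $T=[t_{i-j}]$ may be complex, $U_r$ is the 1-norm of the inverse of its leading $r\times r$ block, and $\delta=\sum_{k\neq0}|t_k|-|t_0|$. When $\delta\leq0$, it follows that $\kg/\kappa_1$ lies in $[1,3]$. If $T$ is also an M-matrix, the quotient lies in $[1,2]$, and this interval cannot be shortened. For the latter class, a second argument compares $\Theta$ with the mean row sum of $T^{-1}$, and hence with every $p$-norm.

Section 2 fixes the notation and collects elementary facts. Section 3 contains the two comparison theorems and their consequences for the inexact GSF. Section 4 tests the constants and the hypotheses on explicit matrices, and Section 5 states what is left open.

\section{The Gohberg-Semencul formula and dominant Toeplitz matrices}

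Let $n\geq2$ and $T=[t_{i-j}]_{i,j=0}^{n-1}\in\mathbb{C}^{n\times n}$, and let $T_r$ be its leading $r\times r$ block. Entries of vectors are numbered from $0$, and vectors are extended by zero to sequences on $\mathbb{Z}$. We write $\e_1,\e_n$ for the first and last columns of the identity, $\one$ for a vector of ones, and $J$ for the reversal matrix.

Assume that $T$ and $T_{n-1}$ are nonsingular. Let $\x=[\xi_0,\ldots,\xi_{n-1}]^{\rm T}$ and $\y=[\eta_0,\ldots,\eta_{n-1}]^{\rm T}$ solve (\ref{sys}). Then $\xi_0=\eta_{n-1}=\det T_{n-1}/\det T\neq0$. Since $JTJ=T^{\rm T}$, the first and last rows of $T^{-1}$ are $(J\y)^{\rm T}$ and $(J\x)^{\rm T}$. For the same reason,
$$
U_r:=\|T_r^{-1}\|_1=\|T_r^{-1}\|_\infty
$$
whenever $T_r$ is nonsingular. Block elimination gives the bordering identities
\begin{equation}\label{border}
T^{-1}=\begin{bmatrix}0&0\\0&T_{n-1}^{-1}\end{bmatrix}+\frac{\x(J\y)^{\rm T}}{\xi_0}
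=\begin{bmatrix}T_{n-1}^{-1}&0\\0&0\end{bmatrix}+\frac{\y(J\x)^{\rm T}}{\xi_0}.
\end{equation}
The Gohberg-Semencul formula \cite{GS} states that $T^{-1}=G(\x,\y)/\xi_0$, where $G$ is the bilinear map
\begin{equation}\label{gsf}
G({\bf a},{\bf b})_{ij}=\sum_{k=0}^{\min\{i,j\}}\big(a_{i-k}\,b_{n-1-j+k}-b_{i-k-1}\,a_{n-j+k}\big).
\end{equation}
The next lemma is the easy direction of our comparison. It saves the same factor $2$ as \cite{WGZ}.

\begin{lemma}\label{bil}
For ${\bf a},{\bf b}\in\mathbb{C}^n$ and $1\leq p\leq\infty$, both $G({\bf a},{\bf b})$ and $G({\bf a},{\bf b})-{\bf a}(J{\bf b})^{\rm T}$ have $p$-norm at most $\|{\bf a}\|_1\|{\bf b}\|_1$.
\end{lemma}

\begin{proof}
By bilinearity we may assume that ${\bf a}$ and ${\bf b}$ are coordinate vectors, with their ones in positions $r$ and $s$. Then (\ref{gsf}) vanishes off the diagonal $i-j=r+s+1-n$, and on that diagonal it equals $1_{\{i\geq r\}}-1_{\{i>s\}}$. Subtracting ${\bf a}(J{\bf b})^{\rm T}$ replaces $1_{\{i\geq r\}}$ by $1_{\{i>r\}}$. A matrix supported on one diagonal, with entries $0$ and $\pm1$, has $p$-norm at most $1$.
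\end{proof}

Put
\begin{equation}\label{delta}
\delta=\sum_{0<|k|<n}|t_k|-|t_0| .
\end{equation}
We call $T$ \emph{dominant} if $t_0\neq0$ and $\delta\leq0$. We call it a \emph{dominant M-matrix} if, in addition, $t_0>0$ and $t_k\leq0$ for $k\neq0$. The sum in (\ref{delta}) runs over the first row and the first column together. Dominance is thus stronger than diagonal dominance of the individual rows of $T$. It holds for all finite sections of a nonzero, weakly diagonally dominant, bi-infinite Toeplitz matrix.

\begin{lemma}\label{dom}
If $T$ is dominant, then $T_1,\ldots,T_n$ are nonsingular and $\|\x\|_\infty=\|\y\|_\infty=|\xi_0|$. If $T$ is a dominant M-matrix, then each $T_r^{-1}$ is entrywise nonnegative.
\end{lemma}

\begin{proof}
Let ${\bf z}\neq0$, and let $E$ be the set of indices with $|z_i|=\|{\bf z}\|_\infty$. We claim that $(T{\bf z})_i\neq0$ for some $i\in E$. Otherwise $|t_0|\|{\bf z}\|_\infty\leq\sum_{k\neq0}|t_k||z_{i-k}|$ for all $i\in E$. Then $t_k\neq0$ for some $k\neq0$, and dominance forces $i-k\in E$ for every $i\in E$. This is impossible for a finite nonempty set.

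The claim shows that $T$ is nonsingular. Applied to $\x$ and $\y$, it gives $\|\x\|_\infty=|\xi_0|$ and $\|\y\|_\infty=|\eta_{n-1}|$. For a dominant M-matrix write $T=t_0(I-P)$ with $P\geq0$. The matrix $I-zP$ is dominant for all complex $|z|\leq1$, so $P$ has spectral radius less than $1$ and $T^{-1}=t_0^{-1}\sum_{m\geq0}P^m\geq0$. Finally, each $T_r$ inherits the hypotheses from $T$.
\end{proof}

\section{Comparison of the GSF and classical condition numbers}

We treat the 1-norm first, then the other $p$-norms, and finally the case in which (\ref{sys}) is solved inexactly.

\subsection{A sharp two-sided inequality in the 1-norm}

The following theorem needs no assumption of symmetry, sign or dominance.

\begin{theorem}\label{main}
Let $T$ be a complex Toeplitz matrix of order $n\geq2$ such that $T$ and $T_{n-1}$ are nonsingular. Then
\begin{equation}\label{two}
\max\{U_n,U_{n-1}\}\ \leq\ \frac{\|\x\|_1\|\y\|_1}{|\xi_0|}\ \leq\ U_n+U_{n-1}+\delta\,U_nU_{n-1}.
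\end{equation}
Each of the two inequalities is attained for every $n$.
\end{theorem}

\begin{proof}
The left inequality follows from the GSF, (\ref{border}) and Lemma \ref{bil}. For the right one, define two operators on sequences indexed by $\mathbb{Z}$:
$$
(\mathcal{L}f)_j=|t_0|f_j-\sum_{0<|k|<n}|t_k|f_{j-k},\qquad
(\mathcal{L}^*g)_j=|t_0|g_j-\sum_{0<|k|<n}|t_k|g_{j+k}.
$$
For $0\leq j\leq n-1$, let $u_j$ be the 1-norm of row $j$ of $T^{-1}$. Number the columns of $T_{n-1}^{-1}$ by $1,\ldots,n-1$, and let $v_j$ be the 1-norm of column $j$. All other terms of $u$ and $v$ are zero. The triangle inequality, applied to the rows of $TT^{-1}=I$ and to the columns of $T_{n-1}^{-1}T_{n-1}=I$, gives
\begin{equation}\label{sub}
(\mathcal{L}u)_j\leq1,\qquad(\mathcal{L}^*v)_j\leq1
\end{equation}
on the respective index ranges. Outside these ranges the left-hand sides are nonpositive, so (\ref{sub}) holds for all $j\in\mathbb{Z}$.

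We pass to the running maxima
$$
f_j=\max_{l\leq j}u_l,\qquad g_j=\max_{l\leq j}v_l .
$$
These sequences are nondecreasing. The first vanishes for $j<0$, has $f_0=\|\y\|_1$, and equals $U_n$ for $j\geq n-1$. The second vanishes for $j\leq0$ and equals $U_{n-1}$ for $j\geq n-1$. Given $j$, choose $l\leq j$ with $f_j=u_l$. Since $f_{j-k}\geq u_{l-k}$ for every $k$, we have $(\mathcal{L}f)_j\leq(\mathcal{L}u)_l$. The same argument applies to $g$, and hence
\begin{equation}\label{sub2}
(\mathcal{L}f)_j\leq1,\qquad(\mathcal{L}^*g)_j\leq1\qquad(j\in\mathbb{Z}).
\end{equation}

At $j=0$ the second inequality can be improved. The last $n-1$ equations of $T\x=\e_1$ read
$$
[\xi_1,\ldots,\xi_{n-1}]^{\rm T}=-\xi_0\,T_{n-1}^{-1}[t_1,\ldots,t_{n-1}]^{\rm T}.
$$
Thus $\|\x\|_1/|\xi_0|-1\leq\sum_{k=1}^{n-1}|t_k|v_k$, and
\begin{equation}\label{bdry}
(\mathcal{L}^*g)_0=-\sum_{k=1}^{n-1}|t_k|g_k\leq1-\frac{\|\x\|_1}{|\xi_0|}.
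\end{equation}

For each integer $k$, replacing $j$ by $j-k$ in the second sum below produces a telescoping series:
$$
\sum_j(g_{j+1}-g_j)f_{j-k}+\sum_j(f_j-f_{j-1})g_{j+k}
=\sum_j\big(g_{j+1}f_{j-k}-g_jf_{j-k-1}\big)=U_nU_{n-1}.
$$
All these sums have finitely many nonzero terms. Multiply the identity by $|t_0|$ for $k=0$ and by $-|t_k|$ for $0<|k|<n$, and add. The result is
\begin{equation}\label{ham}
\sum_j(g_{j+1}-g_j)(\mathcal{L}f)_j+\sum_j(f_j-f_{j-1})(\mathcal{L}^*g)_j=-\delta\,U_nU_{n-1}.
\end{equation}
The increments of $f$ and $g$ are nonnegative. By (\ref{sub2}), the first sum in (\ref{ham}) is at most $U_{n-1}$. By (\ref{sub2}) and (\ref{bdry}), the second is at most
$$
(U_n-f_0)+f_0\Big(1-\frac{\|\x\|_1}{|\xi_0|}\Big)=U_n-\Theta .
$$
This proves (\ref{two}). Both inequalities are equalities for $T=I$. Examples 1 and 2 in Section 4 give further cases of equality on the right, with every sign of $\delta$.
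\end{proof}

\begin{Cor}\label{cor}
Let $T$ be a dominant Toeplitz matrix.
\begin{itemize}
\item[{\rm(i)}] We have $U_n\leq\Theta\leq2U_n+\min\{\|\x\|_1,\|\y\|_1\}$. In particular,
$$
\kappa_1(T)\leq\kg(T)\leq3\kappa_1(T).
$$
\item[{\rm(ii)}] If $T$ is a dominant M-matrix, then
$$
\kappa_1(T)\leq\kg(T)\leq2\kappa_1(T),
$$
and $1$ and $2$ are the best constants independent of $n$.
\item[{\rm(iii)}] If $\delta<0$, then $\Theta\leq1/|\delta|$.
\end{itemize}
\end{Cor}

\begin{proof}
Lemma \ref{dom} and Theorem \ref{main} give $U_n\leq\Theta\leq U_n+U_{n-1}$. By Lemma \ref{dom}, the rank-one terms in (\ref{border}) have 1-norms $\|\x\|_1$ and $\|\y\|_1$. Hence $U_{n-1}\leq U_n+\min\{\|\x\|_1,\|\y\|_1\}\leq2U_n$, which proves (i).

For a dominant M-matrix all terms in (\ref{border}) are nonnegative, so $U_{n-1}\leq U_n$. This gives the inequalities in (ii). Their optimality follows from $T=I$ and from Example 1.

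If $\delta<0$, then (\ref{sub2}) for large $j$ gives $|\delta|U_n\leq1$ and $|\delta|U_{n-1}\leq1$. By (\ref{two}),
$1-|\delta|\Theta\geq(1-|\delta|U_n)(1-|\delta|U_{n-1})\geq0$.
\end{proof}

\begin{rem}
The model for (\ref{ham}) is the first integral $(u')^2+2u={\rm const}$ of $-u''=1$. Under zero boundary conditions it gives $u'(0)^2=2\max u$, which explains the constant $2$. Multiplying an equation by the derivative of its solution is a classical device, and Hamiltonian identities of this kind are known for monotone solutions of fractional equations \cite{CS}. The row and column norms of a Toeplitz inverse may oscillate, and they satisfy only inequalities. The running maxima overcome both difficulties. Pairing rows with columns removes the need for symmetry.
\end{rem}

\begin{rem}
Let $T$ be real symmetric positive definite with $t_0=1$ and reflection coefficients $\rho_1,\ldots,\rho_{n-1}$. Cybenko \cite{Cy} proved that $\|T^{-1}\|_1\leq\prod_j(1+|\rho_j|)/(1-|\rho_j|)$. For a dominant M-matrix, the Levinson recursion adds only nonnegative vectors. Hence $\|\x\|_1/\xi_0=\prod_j(1+|\rho_j|)$, while $1/\xi_0=\prod_j(1-\rho_j^2)$. Cybenko's product therefore equals $\Theta$. By Corollary \ref{cor}, it exceeds $\|T^{-1}\|_1$ by a factor of at most $2$ on this class.
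\end{rem}

\subsection{The mean row sum and the other $p$-norms}

A large row sum of $T^{-1}$ does not by itself force a large spectral norm. We now show that, for dominant M-matrices, $\Theta$ is comparable even with the mean row sum.

\begin{theorem}\label{mean}
Let $T$ be a dominant Toeplitz M-matrix of order $n\geq2$, and let $1\leq p\leq\infty$. Then
\begin{equation}\label{four}
\|T^{-1}\|_p\leq\Theta\leq\frac{4}{n+3}\,\one^{\rm T}T^{-1}\one<4\|T^{-1}\|_p .
\end{equation}
If $T$ is also symmetric, then
\begin{equation}\label{three}
\Theta\leq\frac{3}{n+2}\,\one^{\rm T}T^{-1}\one<3\|T^{-1}\|_p .
\end{equation}
The first inequality in {\rm(\ref{three})} is attained for every $n$.
\end{theorem}

The proof compares $T$ with all its leading blocks. For $1\leq r\leq n$, let $\x^{(r)},\y^{(r)},\xi_0^{(r)},\Theta_r$ be the quantities belonging to $T_r$. Define
$$
a^{(r)}=\frac{\|\y^{(r)}\|_1}{\xi_0^{(r)}}\,\x^{(r)},\qquad
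b^{(r)}=\frac{\|\x^{(r)}\|_1}{\xi_0^{(r)}}\,\y^{(r)},\qquad
u^{(r)}=T_r^{-1}\one,\qquad S_r=\one^{\rm T}u^{(r)},
$$
and put $u^{(0)}=0$, $S_0=0$. The three sequences are nonnegative and supported in $[0,r-1]$. Both $a^{(r)}$ and $b^{(r)}$ have sum $\Theta_r$. Applying (\ref{border}) for $T_r$ to $\one$ gives
\begin{equation}\label{rec}
u^{(r)}_i=u^{(r-1)}_{i-1}+a^{(r)}_i=u^{(r-1)}_i+b^{(r)}_i\quad(i\in\mathbb{Z}),\qquad S_r=S_{r-1}+\Theta_r .
\end{equation}
For $r=1$ these relations are immediate.

Set $t_n=t_{-n}=\delta/2\leq0$, so that $\sum_{|k|\leq n}t_k=0$, and let $(Kf)_i=\sum_{|k|\leq n}t_kf_{i-k}$. Suppose that $f\geq0$ is supported in $[0,r-1]$. Then $Kf$ agrees with $T_rf$ on that interval, is nonpositive outside it, and has sum zero. In particular, the numbers
$$
\pi_r^+=-\sum_{i\geq r}(Ka^{(r)})_i,\qquad \pi_r^-=-\sum_{i<0}(Kb^{(r)})_i
$$
are nonnegative. For $1\leq r\leq n-1$ we also need the tail sums
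$$
\sigma_r^+=\sum_{i\geq n-r}a_i^{(n)},\qquad\sigma_r^-=\sum_{i<r}b_i^{(n)} .
$$
Replacing $T$ by $T^{\rm T}=JTJ$ interchanges the superscripts $+$ and $-$ and leaves $\Theta_r$ unchanged.

\begin{lemma}\label{tail}
For a dominant Toeplitz M-matrix and $1\leq r\leq n-1$,
\begin{gather}
\min\{\sigma_r^+,\sigma_r^-\}\leq\Theta_r,\label{min}\\
\sigma_r^++\sigma_{n-r}^+\leq\Theta,\qquad\sigma_r^-+\sigma_{n-r}^-\leq\Theta.\label{win}
\end{gather}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{pi}
\pi_r^++\pi_r^-=1\qquad(1\leq r\leq n).
\end{equation}
The sequence $Kb^{(r)}$ has sum zero and vanishes on $[0,r-2]$, so $\pi_r^-=\sum_{i\geq r-1}(Kb^{(r)})_i$. Write $h=Ku^{(r)}$ and $h'=Ku^{(r-1)}$. By (\ref{rec}),
$$
\pi_r^-+\pi_r^+=\sum_{i\geq r-1}(h_i-h'_i)-\sum_{i\geq r}(h_i-h'_{i-1})=h_{r-1}=1 .
$$

Now let $r\leq n-1$. Since convolution is commutative and associative,
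\begin{equation}\label{conv}
\sum_{i+l\geq n}(Ka^{(n)})_i\,a^{(r)}_l=\sum_{i+l\geq n}a^{(n)}_i\,(Ka^{(r)})_l .
\end{equation}
On the left only $0\leq l\leq r-1$ contributes, and then $i\geq1$. As $Ka^{(n)}$ vanishes on $[1,n-1]$, the left side equals $-\pi_n^+\Theta_r$. On the right only $0\leq i\leq n-1$ contributes, and then $l\geq1$. The sequence $Ka^{(r)}$ vanishes on $[1,r-1]$ and is nonpositive from index $r$ on. Hence $\sum_{l\geq n-i}(Ka^{(r)})_l$ is nonpositive for each such $i$, and it equals $-\pi_r^+$ when $i\geq n-r$. The right side of (\ref{conv}) is therefore at most $-\pi_r^+\sigma_r^+$. Together with the same argument for $T^{\rm T}$, this gives
$$
\pi_r^+\sigma_r^+\leq\pi_n^+\Theta_r,\qquad\pi_r^-\sigma_r^-\leq\pi_n^-\Theta_r .
$$
Adding these inequalities and using (\ref{pi}) for $r$ and $n$, we obtain (\ref{min}).

For (\ref{win}), consider the window sums $w_j=\sum_{j-r<i\leq j}a_i^{(n)}$. For $j<r$ we have $w_j\leq w_{r-1}$. For $j\geq r$ we have
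$$
\sum_{0<|k|\leq n}|t_k|(w_j-w_{j-k})=(Kw)_j=\sum_{j-r<i\leq j}(Ka^{(n)})_i\leq0 .
$$
Fix $k\neq0$ with $t_k\neq0$, which is possible because $\sum_{0<|k|\leq n}|t_k|=t_0>0$. If $\max w>w_{r-1}$, then every maximizer $j$ is at least $r$, and the last display shows that $j-k$ is again a maximizer. This contradicts the finite support of $w$. Hence $\sigma_r^+=w_{n-1}\leq w_{r-1}=\Theta-\sigma_{n-r}^+$. Transposition gives the other inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mean}]
Lemma \ref{bil} gives $\|T^{-1}\|_p\leq\Theta$, and H\"older's inequality gives $S_n\leq n\|T^{-1}\|_p$. It remains to compare $\Theta$ with $S_n$.

By (\ref{rec}), $u_i^{(n-1)}-u_{i-1}^{(n-1)}=a_i^{(n)}-b_i^{(n)}$. Summation over $i<r$ yields
\begin{equation}\label{cross}
0\leq u^{(n-1)}_{r-1}=\Theta-\sigma_{n-r}^+-\sigma_r^-\qquad(1\leq r\leq n-1).
\end{equation}
Summing over $r$, we obtain
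\begin{equation}\label{sum}
(n-1)\Theta=S_{n-1}+\sum_{r=1}^{n-1}(\sigma_r^++\sigma_r^-).
\end{equation}
By (\ref{rec}) we also have $\sum_{r=1}^{n-1}\Theta_r=S_{n-1}=S_n-\Theta$.

If $T$ is symmetric, then $\sigma_r^+=\sigma_r^-\leq\Theta_r$ by (\ref{min}). So (\ref{sum}) gives $(n-1)\Theta\leq3(S_n-\Theta)$, which is (\ref{three}). Equality holds in Example 1.

In general, put $m_r=\max\{\sigma_r^+,\sigma_r^-\}$. By (\ref{win}), and by (\ref{cross}) for $r$ and $n-r$, we have $m_r+m_{n-r}\leq\Theta$. Thus $\sum_rm_r\leq(n-1)\Theta/2$. Since $\sigma_r^++\sigma_r^-\leq\Theta_r+m_r$ by (\ref{min}), relation (\ref{sum}) gives $(n-1)\Theta\leq4(S_n-\Theta)$. This is (\ref{four}).
\end{proof}

\begin{rem}
For a symmetric dominant M-matrix we have $\y=J\x$. A single solve therefore encloses the smallest eigenvalue:
$$
\frac{\xi_0}{\|\x\|_1^2}\leq\lambda_{\min}(T)<\frac{3\,\xi_0}{\|\x\|_1^2}.
$$
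Example 4 shows that $3$ cannot be replaced by a constant smaller than ${\rm e}=2.718\ldots$
\end{rem}

Both theorems can be read as statements about random walks, with no assumption on moments.

\begin{Cor}\label{walk}
Let $(X_m)$ be a random walk on $\mathbb{Z}$ whose steps are independent, identically distributed and not almost surely zero, and let $n\geq2$. Let $\tau_r$ be its exit time from $\{0,\ldots,r-1\}$, and let $\theta_n$ be the first time that $R_m=\max_{l\leq m}X_l-\min_{l\leq m}X_l$ is at least $n$. Writing $\mathbb{E}_i$ for the expectation when $X_0=i$, we have
$$
\max_i\mathbb{E}_i\tau_n\leq\mathbb{E}\theta_n\leq\max_i\mathbb{E}_i\tau_n+\max_i\mathbb{E}_i\tau_{n-1}.
$$
If the steps are symmetric, then also $\mathbb{E}\theta_n\leq\frac{3}{n+2}\sum_{i=0}^{n-1}\mathbb{E}_i\tau_n$. Both upper bounds are equalities for the simple symmetric walk.
\end{Cor}

\begin{proof}
Take $T=I-[\mathbb{P}(X_1-X_0=j-i)]_{i,j=0}^{n-1}$. This is a dominant M-matrix, and $u_i^{(r)}=\mathbb{E}_i\tau_r$. A path with range $R_m$ has $\max\{r-R_m,0\}$ translates inside $\{0,\ldots,r-1\}$. Hence $S_r=\sum_{m\geq0}\mathbb{E}\max\{r-R_m,0\}$, and
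$$
\Theta=S_n-S_{n-1}=\sum_{m\geq0}\mathbb{P}(R_m<n)=\mathbb{E}\theta_n .
$$
Now apply Theorems \ref{main} and \ref{mean} and Example 1.
\end{proof}

\subsection{Error bounds for the inexact Gohberg-Semencul formula}

As in \cite{FWW}, let $\widetilde\x,\widetilde\y$ be approximate solutions of (\ref{sys}) with $\widetilde\xi_0\neq0$ and
\begin{equation}\label{err}
\|\widetilde\x-\x\|_1\leq\varepsilon\|\x\|_1,\qquad
\|\widetilde\y-\y\|_1\leq\varepsilon\|\y\|_1,\qquad
|\xi_0/\widetilde\xi_0-1|\leq\widetilde\varepsilon .
\end{equation}
Write $\widetilde T^{-1}$ for the matrix $G(\widetilde\x,\widetilde\y)/\widetilde\xi_0$, evaluated in exact arithmetic. The combined relative error of the data is
$$
\omega=(1+\varepsilon)^2(1+\widetilde\varepsilon)-1\approx2\varepsilon+\widetilde\varepsilon .
$$

\begin{theorem}\label{pert}
Let $T$ be a dominant Toeplitz matrix and assume {\rm(\ref{err})}. Then
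$$
\frac{\|\widetilde T^{-1}-T^{-1}\|_p}{\|T^{-1}\|_p}\leq C\omega
$$
holds with $C=3$ for $p\in\{1,\infty\}$. For a dominant M-matrix it holds with $C=2$ for $p\in\{1,\infty\}$, and with $C=4$ for all $1\leq p\leq\infty$. For a symmetric dominant M-matrix it holds with $C=3$ for all $1\leq p\leq\infty$.
\end{theorem}

\begin{proof}
By bilinearity,
$$
\xi_0(\widetilde T^{-1}-T^{-1})=G(\widetilde\x-\x,\y)+G(\widetilde\x,\widetilde\y-\y)+(\xi_0/\widetilde\xi_0-1)\,G(\widetilde\x,\widetilde\y).
$$
Lemma \ref{bil} now gives
\begin{equation}\label{abs}
\|\widetilde T^{-1}-T^{-1}\|_p\leq\big[\varepsilon+(1+\varepsilon)\varepsilon+(1+\varepsilon)^2\widetilde\varepsilon\,\big]\Theta=\omega\Theta .
\end{equation}
It remains to apply Corollary \ref{cor} and Theorem \ref{mean}.
\end{proof}

\begin{rem}
Absolute bounds of the form (\ref{abs}) are due to \cite{FWW,WGZ}. What is new is the replacement of $\Theta$ by a fixed multiple of $\|T^{-1}\|_p$. The relative bounds in \cite[Theorems 3.1 and 3.2]{FWW}, which do not require dominance, are $2\omega\min\{\|\x\|_1,\|\y\|_1\}/|\xi_0|$ in the 1-norm and $\sqrt n$ times this in the 2-norm. For the second difference matrix they equal $(n+1)\omega$ and $\sqrt n\,(n+1)\omega$. Theorem \ref{pert} gives $2\omega$ and $3\omega$, although the condition number is of order $n^2$.
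\end{rem}

\begin{rem}
The tolerance derived in \cite[Theorem 3.3]{FWW} for the inexact shift-and-invert Arnoldi method contains $\kg(I+\gamma A)$, which is unknown before (\ref{sys}) has been solved. Suppose that $\gamma>0$ and that $A=[a_{i-j}]$ satisfies ${\rm Re}\,a_0\geq\sum_{k\neq0}|a_k|$. This holds, for instance, when $-A$ is a finite section of the generator of a random walk. Then $T=I+\gamma A$ has $\delta\leq-1$, and Corollary \ref{cor}(iii) and (\ref{abs}) give
$$
\kg(T)\leq\|T\|_1,\qquad\|\widetilde T^{-1}-T^{-1}\|_2\leq\omega
$$
for every $n$ and every $\gamma>0$. The sign of $A$ matters here. The quotients near $2.9$ in \cite[Table 4]{FWW} are reported for $I+\gamma A$ with the spectrum of $A$ itself in the left half-plane.
\end{rem}

\section{Examples}

The examples below test the constants and the role of dominance. All values are derived in closed form.

\medskip
{\bf Example 1.} Let $T={\rm tridiag}(-1,2,-1)$, so that $\delta=0$. Here $\xi_i=(n-i)/(n+1)$ and $(T^{-1}\one)_i=(i+1)(n-i)/2$. Therefore
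$$
\Theta=\frac{n(n+1)}4,\qquad U_n=\frac12\Big\lfloor\frac{(n+1)^2}4\Big\rfloor,\qquad\one^{\rm T}T^{-1}\one=\frac{n(n+1)(n+2)}{12}.
$$
It follows that
$$
\Theta=U_n+U_{n-1}=\frac{3}{n+2}\,\one^{\rm T}T^{-1}\one
$$
for every $n\geq2$. Moreover, $\kg(T)/\kappa_1(T)\to2$ and $\Theta/\|T^{-1}\|_2\to\pi^2/4$ as $n\to\infty$.

\medskip
{\bf Example 2.} This example shows that dominance cannot be replaced by positive definiteness or by ordinary diagonal dominance. Let $T=cI-\one\one^{\rm T}$ with $c>n$. It is a symmetric positive definite M-matrix, and it is strictly diagonally dominant by rows and by columns. From $T^{-1}=c^{-1}\big(I+\one\one^{\rm T}/(c-n)\big)$ we find
$$
U_n=\frac1{c-n},\qquad U_{n-1}=\frac1{c-n+1},\qquad\Theta=c\,U_nU_{n-1},\qquad\delta=2n-1-c .
$$
The right inequality in (\ref{two}) is an equality for every $c>n$, and
$$
\frac{\kg(T)}{\kappa_1(T)}=\frac{c}{c-n+1}\longrightarrow n\qquad\mbox{as }c\downarrow n .
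$$
This is the worst case among Hermitian positive definite Toeplitz matrices. Indeed, for these $J\y=\overline{\x}$, and (\ref{border}) shows that $T^{-1}-\x\x^*/\xi_0$ is positive semidefinite. Hence $\Theta\leq n\|\x\|_2^2/\xi_0\leq n\|T^{-1}\|_2\leq nU_n$.

Nor is it enough that $\delta/|t_0|$ be small. Take $T={\rm tridiag}(-1,c,-1)$ and let $c\downarrow2\cos\frac{\pi}{n+1}$, so that $\delta/c=\mathcal{O}(n^{-2})$. After scaling, $T^{-1}$ tends to ${\bf z}{\bf z}^{\rm T}$ with $z_i=\sin\frac{(i+1)\pi}{n+1}$. The quotient $\kg/\kappa_1$ then tends to $\|{\bf z}\|_1/\|{\bf z}\|_\infty\geq\cot\frac{\pi}{2n+2}$, which is of order $n$.

\medskip
{\bf Example 3.} Let $T$ be generated by the symbol $(1-z)^\alpha(1-1/z)^\beta$ with $0<\alpha,\beta\leq1$. The case $\alpha=\beta$ is the fractional centered difference of order $2\alpha$, and $\alpha=1$ is the shifted Gr\"unwald difference of order $1+\beta$. Write the two factors as $1-\sum_{k\geq1}c_kz^k$ and $1-\sum_{k\geq1}d_kz^{-k}$. Both coefficient sequences are nonnegative and nonincreasing, with sum $1$. Hence $t_k=-c_k+\sum_jd_jc_{k+j}\leq0$ for $k\geq1$, and likewise $t_{-k}\leq0$. Since the symbol vanishes at $z=1$, $T$ is a dominant M-matrix.

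Let $L_\alpha$ be the lower triangular Toeplitz matrix generated by $(1-z)^\alpha$, and put
$$
D_\alpha={\rm diag}\Big(\binom{i+\alpha}{i}\Big)_{i=0}^{n-1},\qquad
\Gamma_{\alpha\beta}=\frac{\Gamma(1+\alpha)\Gamma(1+\beta)}{\Gamma(1+\alpha+\beta)} .
$$
The Duduchava-Roch formula \cite[Chapter 6]{BS} states that $L_\alpha D_{\alpha+\beta}L_\beta^{\rm T}=\Gamma_{\alpha\beta}D_\beta TD_\alpha$. Since $L_\alpha^{-1}D_\beta\one=D_{\alpha+\beta}\one$, it yields
$$
(T^{-1}\one)_i=\Gamma_{\alpha\beta}\binom{i+\alpha}{i}\binom{n-1-i+\beta}{n-1-i},\qquad
S_n=\Gamma_{\alpha\beta}\binom{n+\alpha+\beta}{n-1}.
$$
By (\ref{rec}), $\Theta=\Gamma_{\alpha\beta}\binom{n-1+\alpha+\beta}{n-1}$. As $n\to\infty$ we obtain
$$
\frac{\kg(T)}{\kappa_1(T)}\to\Gamma_{\alpha\beta}\frac{(\alpha+\beta)^{\alpha+\beta}}{\alpha^\alpha\beta^\beta},\qquad
\frac{n\Theta}{S_n}\to1+\alpha+\beta .
$$
Table 1 lists three cases.

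\begin{center}
\begin{tabular}{ccccc}
\hline
$\alpha$&$\beta$&order of $\kappa_1(T)$&$\lim\kg/\kappa_1$&$\lim n\Theta/S_n$\\\hline
$1/2$&$1/2$&$n$&$\pi/2$&$2$\\
$1$&$1/2$&$n^{3/2}$&$\sqrt3$&$5/2$\\
$1$&$1$&$n^2$&$2$&$3$\\\hline
\end{tabular}

\smallskip
{\small{\bf Table 1, Example 3:} Exact limits for fractional difference matrices.}
\end{center}

{\bf Example 4.} In the spectral norm the second difference matrix is not the worst case. Let $N\geq2$ and $n=2\cdot3^N+2$. Take $t_0=1$ and $t_{\pm(n-1-3^l)}=-1/(2N)$ for $l=1,\ldots,N$, with all other $t_k$ equal to zero. Then $T=I-P$ is a symmetric dominant M-matrix. After the second half of the indices is reversed,
$$
P=\frac1{2N}\begin{bmatrix}0&H\\H&0\end{bmatrix},\qquad
H_{ij}=\begin{cases}1,&i+j\in\{3,3^2,\ldots,3^N\},\\0,&\mbox{otherwise},\end{cases}
$$
where $0\leq i,j\leq3^N$. The lower triangular part of $H$ has at most one nonzero entry in each row and at most $N$ in each column, so its 2-norm is at most $\sqrt N$. The same bound holds for the strictly upper triangular part. Thus $\|P\|_2\leq N^{-1/2}$ and
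$$
\xi_0\leq\|T^{-1}\|_2\leq(1-N^{-1/2})^{-1}.
$$
Each choice of $1\leq l_1<\cdots<l_m\leq N$ gives a different path $i_0=0$, $i_s=3^{l_s}-i_{s-1}\in[0,3^{l_s}]$ in the graph of $H$. Hence $\|P^m\e_1\|_1\geq\binom Nm(2N)^{-m}$, and summing over $m$ gives $\|\x\|_1\geq(1+\frac1{2N})^N$. Consequently,
$$
\frac{\Theta}{\|T^{-1}\|_2}\geq\Big(1+\frac1{2N}\Big)^{2N}\big(1-N^{-1/2}\big)^2\longrightarrow{\rm e}>\frac{\pi^2}4 .
$$
Together with Theorem \ref{mean}, this shows that the supremum of $\Theta/\|T^{-1}\|_2$ over symmetric dominant M-matrices lies in $[{\rm e},3]$.

\section{Conclusion}

For dominant Toeplitz matrices the GSF condition number is a guaranteed estimate of the classical one. It never underestimates $\kappa_1$, and it overestimates it by a factor of at most $3$. For dominant M-matrices the optimal factor is $2$, and $\Theta$ also estimates every $p$-norm of the inverse. On these classes the relative error bounds for the inexact Gohberg-Semencul formula contain neither the order nor the condition number. Positive definiteness alone allows an overestimate by a factor arbitrarily close to $n$.

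Three constants are not settled here. We do not know whether $3$ can be replaced by $2$ in Corollary \ref{cor}(i), or whether (\ref{three}) holds without symmetry. The best spectral norm constant for symmetric dominant M-matrices has only been located between ${\rm e}$ and $3$.

\end{document}
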